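# A Short Convergence Proof for Discretized Approximations of POMDP with Average Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Yu and Bertsekas for discretized POMDP with average cost. The theorem states that if the optimality equation has a solution with constant average cost and continuous differential cost, then the optimal costs of two grid approximations converge uniformly to that constant. Our proof rests on one change of the per stage cost. It does not use the lower approximation property, concavity, or the theory of multi-chain MDP. The same argument, applied to a different function, shows that the continuity assumption can be dropped, and that the error is $O(\sqrt{\epsilon})$ on a grid of fineness $\epsilon$.

## 1 INTRODUCTION

We study partially observable Markov decision processes (POMDP) with finite sets $\mathcal S$, $\mathcal Z$ and $\mathcal U$ of states, observations and controls, under the long-run average cost criterion. Such a problem is equivalent to an MDP on the simplex $X$ of beliefs, i.e., of distributions on $\mathcal S$. Moving each belief at random to nearby points of a grid gives an essentially finite MDP. The question is whether its optimal average cost approaches that of the POMDP as the grid is refined.

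Grid schemes for discounted problems go back to (Lovejoy, 1991) and (Zhou and Hansen, 2001). The average cost case was treated by (Yu and Bertsekas, 2004), whose Theorem 3 is the convergence theorem that concerns us. Their proof handles the two sides of the error differently. One side follows from uniform continuity and a telescoping sum along an optimal policy of the discretized problem. The other comes from the lower approximation property, which they develop earlier in their paper and describe as crucial to the proof. Theirs is the simplest proof of the theorem that we know of. (We have not examined the longer treatment in (Yu, 2006).)

There is related work on average cost approximation for continuous-state MDP, including (Saldi, Yüksel, and Linder, 2015), (Kara and Yüksel, 2023) and (Zhou, Song, and Yüksel, 2024). It uses minorization or Lipschitz-type conditions that the theorem above does not assume. For POMDP, (Demirci, Kara, and Yüksel, 2023) obtain near-optimal quantized policies through the discounted problem, under a contraction condition on the filter.

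Our starting point is that one telescoping sum controls both sides of the error, if it is applied to a greedy policy as well as to an arbitrary one. The tools are not new. Bounding the optimal average cost by a Bellman residual is the method of (Odoni, 1969), shown to hold for general finite MDP by (Hordijk and Tijms, 1974). We phrase it as a change of cost, known as potential-based shaping (Ng, Harada, and Russell, 1999). Comparing two models on a single function is common in the works above, and our continuity step corresponds to Lemma 1 of (Yu and Bertsekas, 2004). Our contribution is to show that these steps alone prove the theorem, and that another choice of the function removes its continuity assumption.

Section 2 defines the schemes. Sections 3.1 and 3.2 contain the complete proof of the theorem. Section 3.3 gives the extension, and Section 4 gives two examples that mark its scope.

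## 2 DISCRETIZED APPROXIMATIONS

### 2.1 THE BELIEF MDP

Let $g_u$ be the per stage cost vector of control $u$. Let $M_{u,z}(s,\bar s)$ be the probability of moving to state $\bar s$ and observing $z$ when $u$ is applied at state $s$. With $'$ denoting transpose, the probability of observing $z$ from belief $x$, and the next belief when this probability is positive, are

$$p(z|x,u)=x'M_{u,z}\mathbf 1,\qquad \phi_u(x,z)'=\frac{x'M_{u,z}}{p(z|x,u)}.$$

For a bounded function $v$ on $X$, write $\|v\|=\sup_x|v(x)|$ and

$$(P_uv)(x)=\sum_z p(z|x,u)\,v(\phi_u(x,z)),\qquad (Tv)(x)=\min_u\big[x'g_u+(P_uv)(x)\big],$$

where a term with $p(z|x,u)=0$ is taken to be zero. When the average cost is a constant $\lambda^*$, the average cost optimality equations reduce to

$$\lambda^*+h^*=Th^*, \tag{1}$$

and $h^*$ is called the differential cost.

### 2.2 APPROXIMATION SCHEMES

The definitions here are those of (Yu and Bertsekas, 2004). We use the $\ell_1$ norm on $X$; another norm would only change $\epsilon$ by a bounded factor.

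**Definition 1** *An $\epsilon$-discretization scheme consists of finitely many beliefs $x_i$ and weights $\gamma_i(x)\ge0$ such that, for every $x\in X$, we have $\sum_i\gamma_i(x)=1$, $\sum_i\gamma_i(x)x_i=x$, and $\|x-x_i\|_1\le\epsilon$ whenever $\gamma_i(x)>0$.*

Let $(\Gamma v)(x)=\sum_i\gamma_i(x)v(x_i)$. The *modified MDP* has state space $X$, per stage cost $x'g_u$, and transition operators

$$\widetilde P_u=P_u\Gamma\quad(\text{scheme }D_1)\qquad\text{or}\qquad\widetilde P_u=\Gamma P_u\quad(\text{scheme }D_2).$$

Thus $D_1$ moves the belief to the grid after the Bayes update, and $D_2$ does so before it. Writing $y_t$ for the state of the modified MDP at stage $t$, its optimal average cost is

$$\tilde J_\epsilon(x)=\inf_\pi\limsup_{N\to\infty}\frac1N\tilde{\mathrm E}^\pi\Big\{\sum_{t=0}^{N-1}y_t'g_{u_t}\,\Big|\,y_0=x\Big\}.$$

Each transition has finite support, so no question of measurability arises. The proofs below are unchanged if $\liminf$ replaces $\limsup$, or if only stationary policies are allowed.

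## 3 CONVERGENCE FOR AVERAGE COST CRITERION

### 3.1 AN ERROR BOUND

For a bounded function $v$, let $\omega(v,\epsilon)$ be the supremum of $|f(x)-f(y)|$ over all beliefs with $\|x-y\|_1\le\epsilon$, and over the functions $f=v$ and $f=P_uv$, $u\in\mathcal U$.

**Proposition 1** *For either scheme, any bounded function $v$ and any constant $\lambda$,*

$$\|\tilde J_\epsilon-\lambda\|\le\|Tv-v-\lambda\|+\omega(v,\epsilon). \tag{2}$$

**Proof:** Call the right-hand side $\delta$, and give the modified MDP the new per stage cost

$$r_u(x)=x'g_u+(\widetilde P_uv)(x)-v(x).$$

The added terms telescope: they change the expected $N$-stage cost of any policy $\pi$ by $\tilde{\mathrm E}^\pi\{v(y_N)\}-v(y_0)$. This is bounded in $N$, so every policy keeps its average cost.

The difference $\widetilde P_uv-P_uv$ equals $P_u(\Gamma v-v)$ for $D_1$, and $\Gamma(P_uv)-P_uv$ for $D_2$. Both have norm at most $\omega(v,\epsilon)$, because $P_u$ is an averaging operator and $\Gamma$ averages over points within distance $\epsilon$. Hence $\min_ur_u$ is within $\omega(v,\epsilon)$ of $Tv-v$, and

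$$\lambda-\delta\le\min_ur_u(x)\le\lambda+\delta,\qquad\forall x\in X.$$

Under the new cost, every policy therefore pays at least $\lambda-\delta$ at each stage, while the policy that minimizes $r_u(x)$ at each $x$ pays at most $\lambda+\delta$. $\square$

### 3.2 ASYMPTOTIC CONVERGENCE

**Theorem 1 (Yu and Bertsekas, 2004, Theorem 3)** *If Eq. (1) has a bounded solution $(\lambda^*,h^*)$ with $h^*$ continuous on $X$, then for either scheme $\tilde J_\epsilon\to\lambda^*$ uniformly on $X$ as $\epsilon\to0$.*

**Proof:** Taking $v=h^*$ in Eq. (2) gives $\|\tilde J_\epsilon-\lambda^*\|\le\omega(h^*,\epsilon)$. Each term $p(z|x,u)h^*(\phi_u(x,z))$ of $P_uh^*$ is continuous in $x$. This holds by composition where $p(z|x,u)>0$, and it holds where $p(z|x,u)=0$ because the term is everywhere at most $p(z|x,u)\|h^*\|$ in absolute value. The finitely many functions $h^*$ and $P_uh^*$ are thus uniformly continuous on the compact set $X$, so $\omega(h^*,\epsilon)\to0$. $\square$

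This completes the proof of the theorem. Besides the continuity and telescoping steps that we have kept, the original argument uses:

- the comparison of the $N$-stage optimal costs of the two models, obtained from concavity or from an argument about extra information (their Prop. 2);
- the convergence of the normalized $N$-stage optimal costs of the modified MDP to $\tilde J_\epsilon$, which turns that comparison into a lower bound on the optimal average cost (their Prop. 3);
- the identification of $\lambda^*$ with the optimal average cost of the POMDP;
- the existence of an optimal stationary policy for the modified MDP, obtained from the multi-chain optimality equations.

None of these is needed above. We have not even used the condition $\sum_i\gamma_i(x)x_i=x$, on which the lower approximation property depends. All results of Section 3 therefore also hold for rounding to the nearest grid point.

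### 3.3 CONVERGENCE WITHOUT CONTINUITY

Prop. 1 does not require $v$ to solve Eq. (1) exactly, and the discounted problem supplies approximate solutions that are always Lipschitz. Let $J^*_\alpha$ be the optimal cost of the POMDP with discount factor $\alpha\in[0,1)$. It satisfies the Bellman equation $J^*_\alpha=T(\alpha J^*_\alpha)$ (see, e.g., (Bertsekas, 2001)). Let $c=\max_{u,s}|g_u(s)|$.

**Theorem 2** *For either scheme, the following hold.*

*(a) If $(1-\alpha)J^*_\alpha(x)\to\lambda^*$ as $\alpha\to1$ for every $x\in X$, then $\tilde J_\epsilon\to\lambda^*$ uniformly as $\epsilon\to0$.*

*(b) If Eq. (1) has a bounded solution $(\lambda^*,h^*)$, continuous or not, then*

$$\|\tilde J_\epsilon-\lambda^*\|\le\big(2\|h^*\|+c\big)\sqrt\epsilon,\qquad 0<\epsilon\le1.$$

The proof inserts two standard estimates for $J^*_\alpha$ into Prop. 1. We derive both for completeness.

**Proof:** Put $\alpha=1-\sqrt\epsilon$ and $L=c/(1-\alpha)$. Regard a policy as a function of past controls and observations. Its discounted cost is then linear in the initial belief, so $J^*_\alpha(x)=\inf_{w\in W}x'w$ for a set $W$ of vectors with entries in $[-L,L]$. Consequently

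$$(P_uJ^*_\alpha)(x)=\sum_z\inf_{w\in W}x'M_{u,z}w=\inf_{(w_z)\in W^{\mathcal Z}}x'\sum_zM_{u,z}w_z .$$

The vectors $\sum_zM_{u,z}w_z$ also have entries in $[-L,L]$, since the nonnegative matrices $M_{u,z}$ sum over $z$ to a stochastic matrix. Thus $J^*_\alpha$ and $P_uJ^*_\alpha$ are infima of $L$-Lipschitz functions, and are $L$-Lipschitz.

For $v=\alpha J^*_\alpha$ we now have $\omega(v,\epsilon)\le L\epsilon=c\sqrt\epsilon$ and $Tv-v=(1-\alpha)J^*_\alpha$. By Prop. 1,

$$\|\tilde J_\epsilon-\lambda^*\|\le\|(1-\alpha)J^*_\alpha-\lambda^*\|+c\sqrt\epsilon. \tag{3}$$

For (a), the functions $(1-\alpha)J^*_\alpha$ are all $c$-Lipschitz on the compact set $X$. Their pointwise convergence is therefore uniform, and the right-hand side of Eq. (3) tends to zero.

For (b), let $f=J^*_\alpha-\lambda^*/(1-\alpha)$, so that $\lambda^*+f=T(\alpha f)$. Subtracting Eq. (1) and using $\|Tv_1-Tv_2\|\le\|v_1-v_2\|$, we get

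$$\|f-h^*\|\le\|\alpha f-h^*\|\le\alpha\|f-h^*\|+(1-\alpha)\|h^*\|.$$

Hence $\|f-h^*\|\le\|h^*\|$. The first term on the right of Eq. (3) is then $(1-\alpha)\|f\|\le2\|h^*\|\sqrt\epsilon$. $\square$

The hypothesis of (a) is Eq. (12) of (Yu and Bertsekas, 2004). It is remarked there, without a counterexample, that this condition does not in general ensure $\tilde J_\epsilon\to\lambda^*$. Theorem 2 shows that it does.

We add one consequence that, unlike Theorems 1 and 2, relies on deeper results. For a finite POMDP and each $x$, the quantities $(1-\alpha)J^*_\alpha(x)$ and $\frac1N(T^N0)(x)$ have a common limit as $\alpha\to1$ and $N\to\infty$ (Rosenberg, Solan, and Vieille, 2002). Moreover, there are non-randomized policies whose limsup average cost from $x$ is arbitrarily close to this limit (Venel and Ziliotto, 2015). The limit thus equals both the liminf and the limsup optimal average cost, and Theorem 2(a) gives the following.

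**Corollary 1** *If the optimal average cost of the POMDP is a constant $\lambda^*$, then for either scheme $\tilde J_\epsilon\to\lambda^*$ uniformly, whether or not Eq. (1) has a bounded solution.*

## 4 EXAMPLES

Both examples have states $0$ and $1$ and a single observation. We identify a belief with the probability $q$ of state $1$.

**Repair.** Waiting leaves the state unchanged, and costs $1$ in state $1$ and nothing in state $0$. Repairing costs $1$ and leads to state $0$. Eq. (1) reads

$$\lambda^*+h^*(q)=\min\{q+h^*(q),\ 1+h^*(0)\}.$$

At $q=0$ this holds if and only if $\lambda^*=0$. At $q>0$ it then holds if and only if $h^*(q)=1+h^*(0)$. So bounded solutions exist, but all of them are discontinuous. Theorem 2(b) applies here and Theorem 1 does not.

**Guessing.** The two states are exchanged at every stage. The controller guesses the current state and pays $1$ for a wrong guess, so the optimal average cost is $\min\{q,1-q\}$. Choose a grid that contains $0$ and $1$, and in which $1-q$ is not a grid point for any interior grid point $q$. There are arbitrarily fine grids of this kind. Let $\Gamma$ be linear interpolation between neighboring grid points.

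In either modified MDP, the belief lies in a fixed finite set from stage $1$ on. From an interior point $q$ of this set, the next belief has mean $1-q$ and variance at least some $\sigma^2>0$. Each such step lowers the expected value of $q(1-q)\in[0,\frac14]$ by at least $\sigma^2$, and the set $\{0,1\}$ is absorbing. The expected number of stages spent in the interior is therefore finite. On $\{0,1\}$ the controller can always guess correctly, so $\tilde J_\epsilon\equiv0$. Convergence can thus fail when the optimal average cost is not constant.

## 5 CONCLUSION

We have derived the convergence theorem of Yu and Bertsekas from one two-sided error bound, proved by a change of the per stage cost. Applied to the differential cost, the bound gives their theorem. Applied to the discounted optimal cost, it removes the continuity assumption and gives a rate. Their lower approximation property still supplies the sign of the error, which our argument does not, but convergence does not depend on it.
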